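# Exact Pareto Optima for Convex Ratios with Polyhedral Data

Claude

*Autonomous unpublished manuscript*

We study the simultaneous minimization of ratios $f_i^{p_i}/g_i^{q_i}$, with integers $p_i>q_i\ge1$ given in unary, over a rational polytope. The functions $f_i\ge0$ and $g_i>0$ are piecewise affine with rational coefficients, and are convex and concave, respectively. Weighted sums of such ratios can have optimal values of exponential algebraic degree. Nevertheless, we prove that every rational feasible point can be improved to a rational, exactly efficient point in deterministic polynomial time. The number of criteria is part of the input.

For positive numerators we also parametrize a dense part of the efficient frontier by finitely many rational maps and, for the ratios $f_i^2/g_i$, compute exact rational solutions of the dual problem of Wanka and Boţ.

*Key Words:* multiobjective duality, fractional programming, Pareto-efficiency, polynomial time, rational parametrization

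## 1. INTRODUCTION

G. Wanka and R. I. Boţ [15], continuing work of Scott and Jefferson [11], constructed a dual for the vector problem whose criteria are Bector's convex ratios $f_i^2/g_i$ (cf. [3]). Their strong duality theorem turns an exact minimizer of a weighted sum into a dual solution with the same objective vector. Even for affine $f_i$ and $g_i$, however, that minimizer is usually irrational, and rounding it can destroy efficiency. It is therefore unclear whether exact efficient solutions and exact dual certificates can be written down throughout the efficient frontier, let alone computed.

Our purpose is to show that they can. For piecewise affine rational data on a polytope, and for all ratios $f_i^{p_i}/g_i^{q_i}$ with unary integers $p_i>q_i\ge1$, we prove the following.

- From any rational feasible point one obtains, in polynomial time, a rational efficient point which is at least as good in every criterion (Theorem 5.3). No tolerance and no constraint qualification are involved.
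- If the numerators are positive, any positive rational weights can be changed by at most $\varepsilon$ so that the weighted sum has a rational minimizer. Weights and minimizer are found in time polynomial in the input length and $\log(1/\varepsilon)$ (Theorem 5.1). For $f_i^2/g_i$, under the hypothesis $b\neq0$ of [15], an exact dual solution is found as well (Theorem 5.2).
- If the numerators are positive, finitely many rational maps parametrize a dense part of the efficient frontier (Theorem 3.1).

The proofs rest on a special feature of these ratios. The optimality condition for each criterion becomes linear in two different ways: by fixing a multiplier, or by fixing $f_i/g_i$. Neither choice always gives coordinates on the set of optimal primal-dual pairs. A determinant identity shows that locally some mixture of the two does, with controlled conditioning.

Exact polynomial algorithms are classical for linear and convex quadratic programs [7], and Vazirani [14] studied further convex programs with rational solutions. For quadratic criteria the weights themselves parametrize the efficient set (see, e.g., [2]). Here that route is closed. General multiobjective methods such as [9] produce approximately efficient points, while exact conic programming meets the obstacles described in [10] and [13]. Linearization by fixed multipliers is known for linear fractional criteria from Malivert [8] and Yen and Phuong [16], and fixing the value of a ratio is a standard device in fractional programming. To our knowledge, their combination and its consequences are new.

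Section 2 states the problem. In section 3 we introduce a scalarization and derive the rational parametrization. Section 4 computes exact solutions of the scalarized problem, and section 5 applies them to the multiobjective problem and its dual. Section 6 shows the limits of the results. In particular, within a natural family of criteria, rational efficient points always exist only for convex ratios and powers of quadratic forms.

## 2. PROBLEM FORMULATION

Consider

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ \varphi(x),\qquad \varphi_i(x)=\frac{f_i(x)^{p_i}}{g_i(x)^{q_i}},\quad i=1,\dots,m.$$

Throughout sections 2–5 we assume the following.

- The set $\mathcal A=\{x\in\mathbb R^n: Cx\le b\}$ is nonempty and bounded.
- Each $f_i$ is a maximum, and each $g_i$ a minimum, of explicitly listed affine functions.
- On $\mathcal A$ we have $f_i\ge0$ and $g_i>0$.
- All coefficients are rational, and the integers $p_i>q_i\ge1$ are written in unary.

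Vector inequalities are componentwise. "Length" means binary encoding length, and "polynomial time" refers to deterministic Turing machines.

**Definition 2.1.** A point $\bar x\in\mathcal A$ is *efficient* if $x\in\mathcal A$ and $\varphi(x)\le\varphi(\bar x)$ imply $\varphi(x)=\varphi(\bar x)$. The values of the efficient points form the *efficient frontier*. The point is *properly efficient* if, for some $\lambda>0$, it solves

$$(P_\lambda)\qquad \min_{x\in\mathcal A}\ \langle\lambda,\varphi(x)\rangle .$$

As in [11] and [15], we introduce variables for the numerators and denominators. Write $z=(z_1,\dots,z_m)$ and

$$z_i=(s_i,t_i),\qquad r_i=s_i/t_i,\qquad y_i(z)=s_i^{p_i}/t_i^{q_i}.$$

The function $y_i$ is convex for $s_i\ge0$, $t_i>0$, being the $(p_i-q_i)$-th power of the perspective of $s^{p_i/(p_i-q_i)}$. By linear programming find a rational $U\ge1$ with $f_i\le U$ and $g_i\ge1/U$ on $\mathcal A$. Put

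$$Q=\{\xi=(x,z): x\in\mathcal A,\ f_i(x)\le s_i\le U,\ 1/U\le t_i\le g_i(x)\ \ \forall i\}.$$

We write this polytope as $\{\xi:G\xi\le c\}$, denote the projection $\xi\mapsto z$ by $E$, and set $\Pi=E(Q)$.

**Remark 2.1.** If $(x,z)\in Q$, then $\varphi(x)\le y(z)$. Moreover, every value of $\varphi$ on $\mathcal A$ is a value of $y$ on $\Pi$. Hence, if $z$ is efficient for $y$ on $\Pi$ and $(x,z)\in Q$, then $\varphi(x)=y(z)$ and $x$ is efficient. The same holds for minimizers of positively weighted sums. For rational $z$, a rational such $x$ is found by linear programming.

We use Hoffman's bound [6] with the usual determinant estimates. For a solvable linear system with rational matrix, every point lies within $K$ times its residual of the solution set, where $\log K$ is polynomial in the length of the matrix. For an unsolvable rational system, every point has residual at least $1/K$, where $\log K$ is polynomial in the length of the system.

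## 3. THE SCALAR OPTIMIZATION PROBLEM

In this section and the next we assume $f_i>0$ on $\mathcal A$, so that $\Pi$ lies in the open positive orthant. Replace each criterion by its power of degree two,

$$\psi_i=\frac{p_i-q_i}{2}\,y_i^{2/(p_i-q_i)},\qquad\text{and put}\qquad \kappa_i=\frac{p_i+q_i}{p_i-q_i}.$$

Then $\nabla\psi_i=r_i^{\kappa_i}(p_it_i,-q_is_i)$. The Hessian of $\psi_i$ in $z_i$ has positive diagonal and determinant $p_iq_ir_i^{2\kappa_i}$, so it is positive definite. Thus for each $\omega\in\mathbb R^m$ the function

$$\Psi(\omega,z)=\sum_{i=1}^m e^{\omega_i}\psi_i(z)$$

has a unique minimizer $z(\omega)$ on $\Pi$, which depends continuously on $\omega$. The gradient $\pi(\omega)=\nabla_z\Psi(\omega,z(\omega))$ has the blocks

$$\pi_i=(\pi_i^s,\pi_i^t)=\mu_i\,(p_it_i,-q_is_i),\qquad \mu_i=e^{\omega_i}r_i^{\kappa_i}.\tag{1}$$

Comparing gradients shows that $z(\omega)$ minimizes $\langle\lambda(\omega),y\rangle$ on $\Pi$, where

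$$\lambda_i(\omega)=e^{\omega_i}\,y_i(z(\omega))^{2/(p_i-q_i)-1}.\tag{2}$$

Conversely, solving (2) for $\omega$ shows that every minimizer of a positively weighted sum is some $z(\omega)$.

Let $I(\omega)$ be the set of rows of $G$ that are tight at every $\xi\in Q$ with $E\xi=z(\omega)$. By averaging, some such $\xi$ has no other tight row. With $I=I(\omega)$, the pair $(z,\pi)=(z(\omega),\pi(\omega))$ therefore satisfies, for suitable $\xi$ and $\nu$, the optimality conditions

$$z=E\xi,\quad G\xi\le c,\quad G_I\xi=c_I,\quad E^T\pi+G_I^T\nu=0,\quad \nu\ge0.\tag{3}$$

In particular, $z$ lies in the affine space $A_I=E\{\xi:G_I\xi=c_I\}$, and $\pi$ is orthogonal to its direction space $V_I=E(\ker G_I)$.

For $S\subseteq\{1,\dots,m\}$, let $\tau_S(\omega)$ have the components $\mu_i$ for $i\in S$ and $r_i$ for $i\notin S$. If $\tau_S(\omega)=\tau$, then (1) gives the *linear* equations

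$$\begin{aligned}&\pi_i=\tau_i(p_it_i,-q_is_i)&&(i\in S),\\ &s_i=\tau_it_i,\qquad q_i\tau_i\pi_i^s+p_i\pi_i^t=0&&(i\notin S).\end{aligned}\tag{4}$$

Conversely, let $(z,\pi)$ satisfy (4) with $z>0$ and $\pi^s>0$. Then (1) holds for the vector $\omega$ given by

$$e^{\omega_i}=\pi_i^s\big/\big(p_it_ir_i^{\kappa_i}\big),\tag{5}$$

that is, $\pi=\nabla_z\Psi(\omega,z)$.

**Lemma 3.1.** *Let $\tau$ be rational and let $\bar\omega$ be an isolated solution of $\tau_S(\omega)=\tau$. Then $z(\bar\omega)$ is rational, of length polynomial in the lengths of $(P)$ and $\tau$.*

*Proof.* For $I=I(\bar\omega)$, the system (3)–(4) defines a nonempty rational polyhedron. Its projection $\Sigma$ on the variables $(z,\pi)$ contains $(z(\bar\omega),\pi(\bar\omega))$. A nearby point $(z,\pi)\in\Sigma$ defines by (5) a vector $\omega$ near $\bar\omega$. By (3) we have $z=z(\omega)$, and by (4) we have $\tau_S(\omega)=\tau$. Hence $\omega=\bar\omega$. So the convex set $\Sigma$ has an isolated point and is a singleton. Finally, a nonempty rational polyhedron contains a rational point of polynomial length. ∎

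To choose $S$ we pass to logarithms. Put $R_i(\omega)=\kappa_i\log r_i(z(\omega))$, and let $\chi_S(\omega)$ have the components

$$\omega_i+R_i(\omega)=\log\mu_i\quad(i\in S),\qquad\qquad -R_i(\omega)\quad(i\notin S).$$

Thus $\chi_S$ is $\tau_S$ followed by a componentwise diffeomorphism. For an $m\times m$ matrix $M$ with rows $M_i$, let $M_S$ have the rows $e_i^T+M_i$ for $i\in S$ and $-M_i$ for $i\notin S$. If $R$ has Jacobian $M$, then $\chi_S$ has Jacobian $M_S$.

**Lemma 3.2.** *For every $M$ there is a set $S$ with $|\det M_S|\ge2^{-m}$. It can be found by evaluating $2m$ determinants.*

*Proof.* Start with the identity matrix. Its $i$-th row is the sum of $e_i^T+M_i$ and $-M_i$. By linearity of the determinant, replacing that row by one of these summands retains at least half of the absolute determinant. Do this for $i=1,\dots,m$. ∎

**THEOREM 3.1.** *Let $f_i>0$ on $\mathcal A$. There are finitely many rational maps with coefficients in $\mathbb Q$, each defined on an open subset of $\mathbb R^m$, whose images consist of properly efficient points of $\Pi$. The values of these points are dense in the efficient frontier of $(P)$.*

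*Proof.* As functions of $(e^{\omega_1},\dots,e^{\omega_m})$, both $z$ and $I$ are semialgebraic. So on a dense open set, $I(\omega)$ is locally constant and $z(\omega)$ is smooth. Let $\Omega_{I,S}$ be the open part of this set on which $I(\omega)=I$ and the Jacobian of $\chi_S$ is nonsingular. By Lemma 3.2 these finitely many sets have dense union. Each $\tau_S(\Omega_{I,S})$ is open.

The conditions $z\in A_I$, $\pi\perp V_I$ and (4) form $4m$ linear equations in the $4m$ unknowns $(z,\pi)$. Their coefficients are affine in $\tau$ over $\mathbb Q$. We claim that the solution is unique if $\tau=\tau_S(\omega)$ with $\omega\in\Omega_{I,S}$.

Indeed, a solution $(z',\pi')$ near $(z(\omega),\pi(\omega))$ defines by (5) a nearby $\omega'\in\Omega_{I,S}$. Both $z'$ and $z(\omega')$ minimize $\Psi(\omega',\cdot)$ over the positive points of $A_I$, so they coincide. Hence $\tau_S(\omega')=\tau$, and local injectivity gives $\omega'=\omega$. This proves the claim.

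By Cramer's rule, $z$ is a rational function of $\tau$ on $\tau_S(\Omega_{I,S})$. The resulting points are dense among all $z(\omega)$. Properly efficient values are dense in the efficient frontier by the theorem of Arrow, Barankin and Blackwell [1], applied to $y(\Pi)+\mathbb R^m_+$ intersected with a large box. ∎

**Remark 3.1.** Both kinds of coordinates are needed. If $f_i=g_i$, then $r_i(z(\omega))$ is constant. For the criteria $x^2/1$ and $(3-x)^2/1$ on $[1,2]$, one has $\mu_1=\mu_2$ whenever $1<x<2$.

## 4. EXACT SOLUTIONS OF THE SCALARIZED PROBLEM

Fix a rational $\omega^0$, and let $L$ be the length of $(P)$ plus $\|\omega^0\|$. A constant is *moderate* if it is at most $2^{\mathrm{poly}(L)}$ for a fixed polynomial. In this section $O(\cdot)$ hides moderate constants, which do not depend on the parameters $\eta,\theta,\rho$ below. We write $\mathbb B(\omega,\rho)$ for a closed ball and consider only $\omega\in\mathbb B(\omega^0,1)$.

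On $\Pi$, all coordinates and their reciprocals are $O(1)$. So are the derivatives of $\Psi$ up to order three and the inverse of $\nabla_z^2\Psi$. By strong convexity, $z$, $\pi$ and $R$ have moderate Lipschitz constants. By Hoffman's bound, so do the functions

$$\sigma_j(\omega)=\max\{c_j-G_j\xi:\ \xi\in Q,\ E\xi=z(\omega)\}.$$

Note that $I(\omega)=\{j:\sigma_j(\omega)=0\}$.

For rational $\omega$, the ellipsoid method [5, Chapter 4], applied in the affine hull of $Q$, finds a rational point of $\Pi$ within $\varepsilon$ of $z(\omega)$. The time is polynomial in $L$, the length of $\omega$ and $\log(1/\varepsilon)$. Hence $R$, $\tau_S$ and $\sigma_j$ can be approximated in the same sense.

We do not try to identify $I(\omega)$, since that would require deciding whether very small numbers vanish. Instead we find a ball on which all occurring active sets give almost the same derivative.

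**Lemma 4.1.** *Let $\eta,\theta\in(0,1)$ be rational, with $1/\theta$ larger than a suitable moderate constant. In time polynomial in $L$ and the lengths of $\omega^0,\eta,\theta$, one can compute a ball $\mathbb B(\omega^1,\rho_1)\subseteq\mathbb B(\omega^0,\eta)$ with rational centre and radius, and a rational matrix $M=O(1)$, such that $R(\omega)-M\omega$ is $O(\theta)$-Lipschitz on this ball.*

*Proof.* **Choice of the ball.** Let $K\ge1$ be a moderate Lipschitz constant of all $\sigma_j$. We maintain $\omega^1$, $\rho$ and a set $J$ of rows such that

$$\sigma_j>0\ \text{ on }\ \mathbb B(\omega^1,2\rho)\qquad\text{for all } j\notin J.$$

Initially $\omega^1=\omega^0$, $\rho=\min(\eta,\theta)/2$, and $J$ contains all rows.

Evaluate $\sigma_j$, $j\in J$, with error at most $\theta\rho$ at the *test points* $\omega^1$ and $\omega^1\pm\rho e_k$, $k=1,\dots,m$. If some computed value is at least $2\theta\rho$, move $\omega^1$ to that test point, delete $j$ from $J$, replace $\rho$ by $\theta\rho/(4K)$, and repeat. The new ball lies in the old one, and $\sigma_j$ is positive on it.

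Each move deletes a row, so the process stops with numbers of polynomial length. At that time $\sigma_j\le3\theta\rho$ at all test points for all $j\in J$. Set $\rho_1=\theta\rho$.

Since $\theta$ is small, the system $G_J\xi=c_J$ has a solution $\xi^0$, and at the test points $z$ lies within $O(\theta\rho)$ of $A_J$. Moreover, $I(\omega)\subseteq J$ on $\mathbb B(\omega^1,2\rho)$. There (3) gives

$$\langle\pi(\omega),Ed\rangle\ge0\quad\text{whenever } G_Jd\le0,\tag{6}$$

and in particular $\pi(\omega)\perp V_J$.

**Linearization.** Let $H=\nabla_z^2\Psi$ and $B=\partial_\omega\nabla_z\Psi$, both taken at $(\omega^1,z(\omega^1))$. Let $W$ be the unique matrix with columns in $V_J$ such that the columns of $N=HW+B$ are orthogonal to $V_J$. Then $W,N=O(1)$.

For $u=\pm\rho e_k$, let $\Delta z$ and $\Delta\pi$ be the increments from $\omega^1$ to $\omega^1+u$. Taylor's formula yields

$$\Delta\pi-Nu=H(\Delta z-Wu)+O(\rho^2).$$

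The left side is orthogonal to $V_J$, while $\Delta z-Wu=v+O(\theta\rho)$ for some $v\in V_J$. Multiplying by $v$ and using $\rho\le\theta$ gives $v=O(\theta\rho)$. Therefore $\Delta\pi=Nu+O(\theta\rho)$. Inserting both signs of $u$ in (6), we obtain

$$\rho\,|\langle Ne_k,Ed\rangle|\le\langle\pi(\omega^1),Ed\rangle+O(\theta\rho)\|d\|\qquad(G_Jd\le0).\tag{7}$$

**Other active sets.** Let $\omega\in\mathbb B(\omega^1,\rho_1)$ and $I=I(\omega)$, and consider the cone

$$\mathcal C=\{d:G_Id=0,\ G_Jd\le0\}.$$

For $d\in\mathcal C$ we have $\langle\pi(\omega),Ed\rangle=0$, hence $\langle\pi(\omega^1),Ed\rangle=O(\theta\rho)\|d\|$. So (7) gives $N^TEd=O(\theta)\|d\|$.

Take $\xi\in Q$ whose tight rows are exactly $I$. Then $d=\xi-\xi^0$ belongs to $\mathcal C$, and $G_jd<0$ for $j\in J\setminus I$. Thus $\mathcal C-\mathcal C=\ker G_I$. By Hoffman's bound, each $v\in V_I$ equals $E(d'-d'')$ with $d',d''\in\mathcal C$ of norm $O(\|v\|)$. Consequently

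$$N^Tv=O(\theta)\|v\|\qquad(v\in V_I).\tag{8}$$

**Derivatives.** On the set $\{\omega:I(\omega)=I\}$ we have $z\in A_I$ and $\pi\in V_I^\perp$. A Lipschitz function has zero derivative almost everywhere on a level set. So at almost every $\omega$ of the ball, with $I=I(\omega)$, the columns of the Jacobian $\partial z$ lie in $V_I$ and those of $\partial\pi$ lie in $V_I^\perp$. By the chain rule,

$$\partial\pi-N=H(\partial z-W)+O(\rho).$$

Each column $v$ of $\partial z-W$ lies in $V_I$, because $V_J\subseteq V_I$. Multiply the corresponding column of this equation by $v$ and use (8). The result is $v^THv=O(\theta)\|v\|$. Hence $\partial z=W+O(\theta)$ almost everywhere on the ball.

It follows that $\partial R=M^*+O(\theta)$ almost everywhere, for a constant matrix $M^*=O(1)$. So $R(\omega)-M^*\omega$ is $O(\theta)$-Lipschitz on the ball. Difference quotients of step $\rho_1$, from values computed with error at most $\theta\rho_1$, give a rational $M=M^*+O(\theta)$. ∎

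**THEOREM 4.1.** *Let $f_i>0$ on $\mathcal A$ and let $\eta\in(0,1)$ be rational. In time polynomial in $L$ and the lengths of $\omega^0$ and $\eta$, one can compute a rational point which equals $z(\bar\omega)$ for some $\bar\omega\in\mathbb B(\omega^0,\eta)$.*

*Proof.* Apply Lemma 4.1 and then Lemma 3.2. By Cramer's rule $M_S^{-1}=O(1)$, independently of $\theta$. We may therefore fix $\theta$ beforehand, with $1/\theta$ moderate, such that for every $\bar\chi$ the map

$$\Phi(\omega)=\omega-M_S^{-1}\big(\chi_S(\omega)-\bar\chi\big)$$

is $\frac12$-Lipschitz on $\mathbb B(\omega^1,\rho_1)$.

Compute a positive rational $\tau$ of polynomial length near $\tau_S(\omega^1)$. Put $\bar\chi_i=\log\tau_i$ for $i\in S$ and $\bar\chi_i=-\kappa_i\log\tau_i$ otherwise. We choose $\tau$ so close that $\|\Phi(\omega^1)-\omega^1\|\le\rho_1/4$. Then $\Phi$ maps the ball into $\mathbb B(\omega^1,3\rho_1/4)$. Its unique fixed point $\bar\omega$ there is an isolated solution of $\tau_S(\omega)=\tau$. By Lemma 3.1, the coordinates of $z(\bar\omega)$ are rational with denominators at most $2^{n_0}$, for a known polynomial bound $n_0$.

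Iterate $\Phi$ from $\omega^1$, rounding with error at most $\varepsilon\le\rho_1/4$ in each step. The iterates stay in the ball, and the $j$-th lies within $2^{-j}\rho_1+2\varepsilon$ of $\bar\omega$. Thus in polynomial time we know $z(\bar\omega)$ within $2^{-2n_0-2}$. Continued fractions [5, Section 5.1] recover it exactly. ∎

## 5. THE MULTIOBJECTIVE PROBLEM AND ITS DUAL

We first steer the exact solution to a prescribed part of the frontier.

**THEOREM 5.1.** *Let $f_i>0$ on $\mathcal A$ and let $\varepsilon>0$ be rational. In each of the following cases one can compute in polynomial time a rational $\bar\lambda>0$ and a rational exact solution $\bar x$ of $(P_{\bar\lambda})$ with the stated property.*

*(a) Given a rational $\hat y$ such that $\varphi(x)\le\hat y$ for some, possibly unknown, $x\in\mathcal A$: $\ \varphi_i(\bar x)\le\hat y_i+\varepsilon$ for all $i$.*

*(b) Given a rational $\lambda>0$: $\ |\bar\lambda_i-\lambda_i|\le\varepsilon$ for all $i$.*

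*Proof.* Let $\zeta>0$ be a small rational number.

In case (a), let $\hat\psi_i$ be the value of $\psi_i$ corresponding to $y_i=\hat y_i$, and let $z^\sharp$ minimize

$$\zeta\sum_i\psi_i+\sum_i(\psi_i-\hat\psi_i)_+^2$$

on $\Pi$. Comparison with a point satisfying $y\le\hat y$ gives $(\psi_i(z^\sharp)-\hat\psi_i)_+^2\le K\zeta$, with $\log K$ polynomial in the length of $(P)$. So some $\zeta$ of polynomial length ensures $y_i(z^\sharp)\le\hat y_i+\varepsilon/2$. Comparing gradients, we find

$$z^\sharp=z(\omega^\sharp),\qquad e^{\omega_i^\sharp}=\zeta+2\big(\psi_i(z^\sharp)-\hat\psi_i\big)_+ .$$

In case (b), assume $\varepsilon<\min_i\lambda_i$, and let $z^\sharp$ minimize $\langle\lambda,y\rangle+\zeta\sum_i\psi_i$ on $\Pi$. Then

$$z^\sharp=z(\omega^\sharp),\qquad e^{\omega_i^\sharp}=\zeta+\lambda_i\,y_i(z^\sharp)^{1-2/(p_i-q_i)}.$$

By (2), some $\zeta$ of polynomial length ensures $|\lambda_i(\omega^\sharp)-\lambda_i|\le\varepsilon/2$.

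In both cases $\|\omega^\sharp\|$ is polynomially bounded. By strong convexity, $z^\sharp$ and $\omega^\sharp$ can be approximated to any precision in polynomial time. Take a rational $\omega^0$ within $\eta$ of $\omega^\sharp$ and apply Theorem 4.1. The maps $y(z(\cdot))$ and $\lambda(\cdot)$ have moderate Lipschitz constants. So for some $\eta$ of polynomial length, the rational point $\bar z=z(\bar\omega)$ and the weights $\lambda(\bar\omega)$ satisfy the required estimates.

Find a rational $\bar\xi=(\bar x,\bar z)\in Q$, and let $I$ be its set of tight rows. The system

$$E^T\sum_i\bar\lambda_i\nabla y_i(\bar z)+G_I^T\nu=0,\qquad\nu\ge0,$$

is rational and linear in $(\bar\lambda,\nu)$, and it has a solution with $\bar\lambda=\lambda(\bar\omega)$. Add the constraints $\bar\lambda_i\ge1$ in case (a), which scaling permits, and $|\bar\lambda_i-\lambda_i|\le\varepsilon$ in case (b). Linear programming gives a rational solution, and Remark 2.1 completes the proof. ∎

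Now let $p_i=2$ and $q_i=1$. The dual problem $(D)$ of [15] maximizes, in the Pareto sense, the vector $h$ with components

$$h_i=-(\alpha_if_i)^*(u_i)-(-\beta_ig_i)^*(v_i)-\langle\delta_i,b\rangle$$

subject to

$$\lambda>0,\quad\alpha,\beta\ge0,\quad\alpha_i^2\le4\beta_i,\quad\sum_i\lambda_i\delta_i\ge0,\quad\sum_i\lambda_i(u_i+v_i+C^T\delta_i)=0.$$

Here ${}^*$ denotes the convex conjugate, and $\alpha,\beta$ are the variables called $q^s,q^t$ in [15].

**THEOREM 5.2.** *Let $p_i=2$, $q_i=1$, $f_i>0$ on $\mathcal A$, and $b\ne0$. Together with $\bar x$ and $\bar\lambda$ in Theorem 5.1, one can compute in polynomial time a rational efficient solution of $(D)$ with $h=\varphi(\bar x)$.*

*Proof.* We carry out the construction of [15] in rational arithmetic. Put $\alpha_i=2f_i(\bar x)/g_i(\bar x)$ and $\beta_i=\alpha_i^2/4$. By [15, Theorem 4.3] there are $u_i\in\alpha_i\partial f_i(\bar x)$, $v_i\in\beta_i\partial(-g_i)(\bar x)$ and $\nu\ge0$ with

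$$\langle\nu,b-C\bar x\rangle=0,\qquad\sum_i\bar\lambda_i(u_i+v_i)+C^T\nu=0.$$

The subdifferentials are convex hulls of known rational vectors, so linear programming finds a rational solution. With $\Lambda=\sum_i\bar\lambda_i$, set

$$\delta_i=\frac{\nu}{\Lambda}-\Big(\langle u_i+v_i,\bar x\rangle+\frac{\langle\nu,b\rangle}{\Lambda}\Big)\frac{b}{\|b\|^2}.$$

Then $\sum_i\bar\lambda_i\delta_i=\nu$, so the point is dual feasible. Also $\langle\delta_i,b\rangle=-\langle u_i+v_i,\bar x\rangle$. Equality in Young's inequality gives $h_i=\alpha_if_i(\bar x)-\beta_ig_i(\bar x)=\varphi_i(\bar x)$. By weak duality [15, Theorem 5.1], no dual value $h'\ne\varphi(\bar x)$ satisfies $h'\ge\varphi(\bar x)$. Hence the dual point is efficient. ∎

For the main result we remove both the tolerance and the positivity of the numerators. The first step of the proof uses directions of constancy, in the spirit of [4].

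**THEOREM 5.3.** *Under the assumptions of section 2, given a rational $x^0\in\mathcal A$, one can compute in polynomial time a rational efficient point $\bar x$ with $\varphi(\bar x)\le\varphi(x^0)$.*

*Proof.* Let $z^0_i=(f_i(x^0),g_i(x^0))$ and $y^0=y(z^0)$. Call a point of $Q$ *improving* if $y(z)\le y^0$.

**Step 1: criteria that cannot improve.** For an index set $F$, let $Q'$ be obtained from $Q$ by imposing, for each $i\in F$, the equation $s_i=0$ if $s_i^0=0$, and $z_i=z_i^0$ otherwise. We maintain that all improving points lie in $Q'$, starting with $F=\{i:s_i^0=0\}$. If $F$ contains every index, then $x^0$ is efficient and we stop.

Otherwise put $\ell_i(z)=\langle\nabla y_i(z^0),z-z^0\rangle$. By convexity, all improving points lie in the polytope

$$\{\xi\in Q':\ell_i(z)\le0\ \text{ for all } i\notin F\}.$$

Minimize each $\ell_i$, $i\notin F$, over this polytope.

Suppose that one minimum is zero. Then every improving point has $z_i$ on the tangent at $z_i^0$ to the region $\{s\le(y_i^0)^{1/p_i}t^{q_i/p_i}\}$. Since $t^{q_i/p_i}$ is strictly concave, $z_i=z_i^0$. We add $i$ to $F$ and repeat.

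If all minima are negative, the average $z'$ of the minimizers has $\ell_i(z')<0$ for all $i\notin F$. A short step from $z^0$ towards $z'$ yields, by Taylor's formula, a rational $\delta>0$ and a point of $Q'$ with

$$y_i\le y_i^0-\delta\qquad(i\notin F).$$

All these linear programs use only the input data, so $\delta$ has polynomial length. An improving point that is efficient on $Q'$ is efficient on $Q$. From now on we consider only $Q'$ and the indices outside $F$.

**Step 2: vanishing numerators.** Put $\varepsilon=\delta/(3m)$. For an index set $Z$, let $Q_Z=\{\xi\in Q':s_i=0\ \ \forall i\in Z\}$. By Hoffman's bound and the Lipschitz continuity of $y$, we can fix a rational $\gamma\in(0,1)$ of polynomial length with the following properties for every $Z$.

(i) Replacing each $s_i$, $i\notin Z$, by $\max(s_i,\gamma)$ keeps a point in $Q_Z$ and increases each $y_i$ by at most $\varepsilon$.

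(ii) If a point of $Q_Z$ has $s_j\le\gamma$, then some point of $Q_{Z\cup\{j\}}$ exceeds it by at most $\varepsilon$ in each criterion.

Starting with $Z=\emptyset$, we maintain that $Q_Z$ contains a point with

$$y_i\le y_i^0-\delta+3|Z|\varepsilon\qquad(i\notin Z).$$

If $Z$ contains all remaining indices, any vertex of $Q_Z$ is efficient and improving. Otherwise apply Theorem 5.1(a) to the criteria $y_i$, $i\notin Z$, on the polytope $Q_Z\cap\{s_i\ge\gamma\ \ \forall i\notin Z\}$. By (i) we may use the target $\hat y_i=y_i^0-\delta+(3|Z|+1)\varepsilon$. We obtain a rational efficient point $\bar\xi$ of this polytope with

$$y_i\le y_i^0-\delta+(3|Z|+2)\varepsilon\le y_i^0 .$$

If $\bar s_j=\gamma$ for some $j\notin Z$, add $j$ to $Z$ and repeat. By (ii) the invariant persists.

Otherwise none of the added inequalities is tight. By convexity, $\bar\xi$ is then efficient on $Q_Z$. Every point of $Q'$ that is at least as good lies in $Q_Z$, so $\bar\xi$ is efficient on $Q'$. We return its $x$-component.

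There are at most $m$ calls of Theorem 5.1. The input of a call depends on earlier outputs only through the set $Z$, so lengths do not accumulate. ∎

**Corollary 5.1.** *Under the assumptions of section 2, the values of rational efficient points are dense in the efficient frontier.*

*Proof.* Let $x^*$ be efficient. Apply Theorem 5.3 to rational points of $\mathcal A$ converging to $x^*$. By compactness, every limit point of the resulting values is attained on $\mathcal A$. It is at most $\varphi(x^*)$, hence equal to it. ∎

## 6. SPECIAL CASES AND LIMITS

The first example shows that the weights in Theorem 5.1(b) must be allowed to move. The second, modelled on Khachiyan's example (cf. [10]), shows that positivity of the numerators is needed there.

**Example 6.1.** Let $a_1,\dots,a_n$ be distinct primes. Give the criteria $1^2/x_j$ and $x_j^2/x_j$, where $1\le x_j\le a_j$, the weights $a_j$ and $1$. The minimizer is $x_j=\sqrt{a_j}$, and the optimal value $2\sum_j\sqrt{a_j}$ has degree $2^n$.

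**Example 6.2.** Take the criteria $x_j^2/(1+x_{j+1})$, $j=0,\dots,n$, with $x_0=1/4$, $x_{n+1}=0$ and $x_1,\dots,x_n\in[0,1]$. The partial derivative of the weighted sum in $x_j$ is

$$\frac{2\lambda_jx_j}{1+x_{j+1}}-\frac{\lambda_{j-1}x_{j-1}^2}{(1+x_j)^2}.$$

For all weights in $[1,2]$, optimality gives inductively $0<x_j\le2x_{j-1}^2$. So $0<x_n\le2^{-2^n}$, and no minimizer has polynomial length.

Finally we ask which other criteria could replace the convex ratios. Let $F\in\mathbb Q(s,t)$ be homogeneous of degree $d>0$. Write

$$F=\mathrm{const}\cdot\ell_0^{n_0}\cdots\ell_k^{n_k},$$

with pairwise nonproportional complex linear forms $\ell_j$ and nonzero integers $n_j$.

**THEOREM 6.1.** *Suppose that on an open disc $\Omega$ the function $F$ is finite and positive and $F^{2/d}$ has a positive definite Hessian. Then $k\ge1$, and the following hold.*

*(a) If $k=1$, then, up to a positive factor, $F$ is a power of a positive definite quadratic form, or $F=\ell^p/\tilde\ell^{\,q}$ with $p>q\ge1$ and rational linear forms $\ell,\tilde\ell$ positive on $\Omega$.*

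*(b) If $k\ge2$, there is a segment in $\Omega$ with rational endpoints on which the only minimizer of $F$ is irrational.*

*Proof.* For $k=0$ the Hessian would be singular.

(a) The Galois group permutes the zeros of $\ell_0,\ell_1$ in $\mathbb P^1$ and preserves their exponents. If it interchanges them, then $n_0=n_1$, and $F^{2/d}$ is a quadratic form on $\Omega$. Otherwise both forms can be taken rational and positive on $\Omega$. The Hessian determinant of $s^at^{2-a}$ has the sign of $a(a-2)$, so $n_0$ and $n_1$ have opposite signs. Since $d>0$, the claim follows.

(b) The gradient of $F$ is proportional to

$$\Gamma(z)=\sum_j n_j\nabla\ell_j\prod_{i\ne j}\ell_i(z).$$

This vector does not vanish at any $z\in\mathbb C^2\setminus\{0\}$. Indeed, at a zero of $\ell_j$ exactly one summand is nonzero, and elsewhere $z^T\Gamma(z)=d\prod_i\ell_i(z)\ne0$. So $[z]\mapsto[\Gamma(z)]$ is a map $\gamma:\mathbb P^1\to\mathbb P^1$ of degree $k$, defined over $\mathbb Q$.

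For rational $w$, the height of $\gamma(w)$ is at least a positive constant times the $k$-th power of the height of $w$ [12, Theorem 3.11]. Hence $\gamma(\mathbb P^1(\mathbb Q))$ has at most a constant times $X^{2/k}$ points of height up to $X$. Every real interval has at least a constant times $X^2$ such rational points for large $X$. We can therefore choose $z\in\Omega$ of irrational direction such that $\nabla F(z)$ is proportional to a rational vector $a$.

By Euler's identity $\langle a,z\rangle\ne0$, so after a slight rescaling of $z$ this number is rational. On the rational line $\{x:\langle a,x\rangle=\langle a,z\rangle\}$, take a segment in $\Omega$ with rational endpoints that contains $z$. By strict convexity of $F^{2/d}$, the point $z$ is its only minimizer. ∎

**Remark 6.1.** In two variables, the criterion $x^TQx/d^Tx$ with $Q$ positive definite, a case of the problem in section 6 of [15], has $k=2$. So Theorem 5.3 does not extend to that problem. For instance, $(x_1^2+2x_2^2)/x_2$ on $\{x_1=1,\ \frac12\le x_2\le1\}$ is minimized only at $x_2=1/\sqrt2$.
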